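# Dimension-Free Limits of Feedback Under Control-Derivative Dependent Disturbances for Single-Input Minimum-Phase Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how strongly the derivative of the control may excite a disturbance before every feedback fails. The plant is known, linear, single-input, stabilizable and minimum-phase, and may have any order. The input disturbance is bounded by $c_0+c_1\sup_{[t-\tau,t]}|\dot u|$. Let $\sigma$ be the larger of the maximal modulus and the sum of the poles in the closed right half-plane. If $c_1\sigma<1/200$, one Lipschitz dynamic output feedback gives exponential input-to-state stability for all $c_0$ and $\tau$. If $c_0>0$, $c_1\sigma\ge \mathrm e$ and $\tau\sigma\ge4$, no causal controller keeps the state and the input bounded. It follows that, when $\sigma>0$, the least actuator rate that holds the plant from rest against unit disturbances lies between $\sigma/\mathrm e$ and $200\sigma$. The construction adapts the recent proof of the Komlós conjecture. An example shows that linear time-invariant feedback cannot give such constants independently of the order.

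## 1. Introduction

This paper is concerned with control loops in which three facts meet:

1. The plant may be unstable, so the control has to move.
2. Moving the control excites unmodelled dynamics, which come back as an input disturbance proportional to the recent peak of $\dot u$.
3. Only a bound $c_1$ on the proportionality factor is known.

Alamir, Dobrowolski and Mohammed [1] introduced this disturbance class for hydraulic turbines and micro grids. For an integrator with uncertain gain, they gave sufficient tuning conditions for a saturated PI law, and showed by simulation that an excessive gain destroys regulation. This raises a question in the spirit of [24]: when is such a failure unavoidable, whatever the controller?

The question is answered here, up to a universal factor, for known stabilizable single-input minimum-phase linear plants. If $p_j$ are the poles in the closed right half-plane, the largest tolerable $c_1$ is of order
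$$
\frac{1}{\max\{\max_j|p_j|,\ \sum_j\operatorname{Re}p_j\}},
$$
provided that the memory of the disturbance is at least four times this quantity. The constants depend neither on the number of poles nor on their arrangement. The same expression governs the actuator rate that an unstable plant requires, a classical practical concern [21].

Limits in terms of unstable poles are known for mean-square and energy criteria [10, 12]. Peak criteria are less well understood. The best linear controller solves an $L^1$ problem [11], and nonlinear controllers can do better [22]. Invariant-set methods treat a given plant [6, 7, 18], and necessary conditions based on eigenvectors are given in [25]. Without disturbances and without poles in the open right half-plane, arbitrarily small rates suffice [16].

For *real* unstable poles, $L^1$ duality and Newman's inequality [17] show that a rate of order $\sum p_j$ suffices. For complex poles, the usual passage from energy bounds to peak bounds loses a factor proportional to the order [9]. No order-independent bound seems to have been available in this case, and Section 5 shows that linear time-invariant feedback cannot provide one.

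The positive result starts from the observation that one backward step of the game between control and disturbance is a version of Banaszczyk's transform of convex sets [4]. Guo, Fang and Lu [14], building on [19], proved the Komlós conjecture by finding a property that this transform preserves. Their argument is used below, with the splitting of Karingula and Lovett [15] and a quadratic energy as in [2, 5]. What is added is that this property also survives unstable dynamics over an infinite horizon, and that a rate constraint can be reduced to a series of such games.

Section 2 states the problem and Section 3 gives the assumptions. Section 4 proves the necessary and the sufficient conditions. Section 5 presents the example and Section 6 concludes.

In what follows, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm. The essential supremum of $|v|$ on an interval $I$ is written $\|\boldsymbol v^{I}\|_\infty$, and
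$$
\|v\|_{\beta,t}:=\operatorname*{ess\,sup}_{0\le s\le t}e^{-\beta(t-s)}|v(s)|.
$$
For a vector $b$, let $[b]:=\{\theta b:|\theta|\le1\}$. Sums of sets are Minkowski sums, $K\ominus[b]:=\{x:x+[b]\subseteq K\}$, and $s_K(q):=\max_{x\in K}q^Tx$. The letter $\kappa$ denotes constants that may depend on the plant and the design and may change from line to line.

## 2. Problem Statement

The plant is
$$
\dot x=Ax+B\,[u+h],\qquad y=Cx, \tag{1}
$$
where the control $u$ is scalar and $y$ is the measured vector. The disturbance $h$ is measurable and locally bounded. All that is known about it is that, for almost all $t\ge0$,
$$
|h(t)|\le c_0+c_1\|\dot{\boldsymbol u}^{[t-\tau,t]}\|_\infty . \tag{2}
$$
Here $c_0,c_1,\tau\ge0$, and $\dot u:=0$ at negative times.

A *causal controller* is any map that assigns to $x(0)$ and $h$ a locally Lipschitz $u$ on $[0,\infty)$, in such a way that $u$ on $[0,t]$ depends only on $x(0)$ and on $h$ on $[0,t]$. It may be nonlinear, time-varying or adaptive, and it may use the full state. It *succeeds* if $x$ and $u$ are bounded whenever (2) holds.

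> **Problem.** Find, up to a factor that does not depend on the plant, the largest $c_1$ for which some causal controller succeeds.

Below this limit, the two properties sought in [1] are required of the closed loop:

1. It is exponentially stable when $c_0=0$.
2. Its ultimate error is at most proportional to $c_0$.

### 2.1 Relevance of the framework

*Control-excited internal dynamics.* Inequality (2) is the amplitude bound used in [1] for pressure waves in a penstock and for power oscillations between generators. With a known constant gain $\alpha$ and no saturation, the plant of [1] is the case $A=0$, $B=\alpha$, $C=1$.

*Rate-limited actuators.* If $|\dot u|\le R$ is imposed and $|h|\le c_0$, one wants the smallest $R$ that keeps the plant bounded. This is treated in Corollary 4.1.

## 3. Working Assumptions

The first assumption is needed even without disturbances.

**Assumption 3.1 (Stabilizability).** The matrices $A,B,C$ are known and $(A,B)$ is stabilizable.

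The second serves only to replace the state by the output.

**Assumption 3.2 (Minimum phase).** The matrix $\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}$ has full column rank whenever $\operatorname{Re}s\ge0$.

This holds in particular when $C=I$ and $B\ne0$. Both assumptions are in force from now on.

Let $p_j$ be the eigenvalues of $A$ with $\operatorname{Re}p_j\ge0$, counted with multiplicity. Define
$$
\rho:=\max_j|p_j|,\qquad H:=\sum_j\operatorname{Re}p_j,\qquad \sigma:=\max\{\rho,H\}, \tag{3}
$$
all three being zero if $A$ is Hurwitz.

## 4. Conditions on the Coupling Gain and Associated Bounds on the Control

Call a pair $(F,G)$, with $G$ a column, *antistable* if it is controllable and all eigenvalues of $F$ have positive real part. Such a pair admits *balanced* coordinates, in which
$$
\int_0^\infty e^{-Ft}GG^Te^{-F^Tt}dt=I,\qquad F+F^T=GG^T,\qquad |G|^2=2\operatorname{tr}F. \tag{4}
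$$
The last two identities follow from the first.

We begin with two obstructions. In the first, the disturbance makes one mode uncontrollable.

**Lemma 4.1.** If $c_0>0$, $c_1\rho\ge\mathrm e$ and $\tau\rho\ge2$, then for every causal controller and every $x(0)$, some $h$ satisfying (2) makes $(x,u)$ unbounded.

*Proof.* Take a pole $p=a+i\omega=\rho e^{i\phi}$ with $\phi\in[0,\pi/2]$, and a complex row vector $w$ with $wA=pw$ and $wB=1$. Put
$$
d:=\frac{\phi}{\rho\sin\phi},\qquad \delta:=\frac{e^{pd}}p=\frac{e^{\phi\cot\phi}}{\rho},
$$
with the limiting values when $\phi=0$. Then $0<d<\tau$ and $0<\delta\le c_1$. For either sign, the rule
$$
h(t)=-\delta\,\dot u(t-d)\pm c_0\cos\omega t
$$
defines $h$ on successive intervals of length $d$, and (2) holds. As in [3], let
$$
\zeta(t):=wx(t)+\frac{u(t)}p-\delta\int_{t-d}^te^{p(t-d-s)}\dot u(s)\,ds .
$$
Since $\delta e^{-pd}=1/p$, differentiation gives $\dot\zeta=p\zeta\pm c_0\cos\omega t$.

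The two solutions have the same initial value, so their difference has modulus
$$
2c_0e^{at}\Bigl|\int_0^te^{-ps}\cos\omega s\,ds\Bigr|\ge2c_0\int_0^t\cos^2\omega s\,ds\to\infty .
$$
Hence $\zeta$ is unbounded for one sign. Integration by parts shows that $\zeta$ would be bounded if $x$ and $u$ were. $\Box$

The second obstruction involves all the unstable poles together. Its proof is a deterministic counterpart of the energy balance behind [10].

**Lemma 4.2.** The conclusion of Lemma 4.1 also holds if $c_0>0$, $c_1H\ge2$ and $\tau H\ge4$.

*Proof.* Let $(F,G)$ be the antistable part of $(A,B)$ in balanced coordinates, with state $x_+$. Then $\xi:=Fx_++Gu$ satisfies
$$
\dot\xi=F\xi+G\dot u+FGh .
$$
By (4), every solution of $\dot\zeta=F\zeta+Gv$ satisfies
$$
\tfrac d{dt}|\zeta|^2=(G^T\zeta)^2+2vG^T\zeta\ge-v^2. \tag{5}
$$
The function $\varphi(t):=G^Te^{-Ft}G/|G|^2$ has $\int_0^\infty\varphi^2=1/(2H)$. Thus $\varphi(T)\le1/2$ for some $T\in(0,2/H]$. The vector $b:=(I-e^{-FT})G$ then satisfies $|b|\ge G^Tb/|G|\ge|G|/2$, that is, $|b|^2\ge H/2$.

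Let $I_k:=[kT,(k+1)T]$ and $J_k:=\int_{I_k}\dot u^2$. On $I_k$, apply one of the two constants
$$
h=\pm r_k,\qquad r_k:=c_0+c_1\|\dot{\boldsymbol u}^{I_{k-1}}\|_\infty .
$$
This respects (2), since $2T\le\tau$.

Given the past, consider the two continuations of $(\xi,\dot u)$ on $I_k$. Their half-sum solves $\dot\zeta=F\zeta+Gv$ from $\xi(kT)$. Their half-difference ends at the same point as the solution of that equation started from $r_kb$, with $v$ the half-difference of the two rates. Integrate (5) for both solutions and use the parallelogram law. For at least one sign, which we select,
$$
|\xi((k+1)T)|^2+J_k\ \ge\ |\xi(kT)|^2+\tfrac H2r_k^2\ \ge\ |\xi(kT)|^2+J_{k-1}+\tfrac H2c_0^2 .
$$
The last step uses $c_1^2H/2\ge T$. The left side therefore tends to infinity.

If $x$ and $u$ were bounded, integrating (1) over $I_k$ would show that $r_k$ is bounded. Then $J_k$ and $\xi$ would be bounded as well, which is a contradiction. $\Box$

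The next four lemmas show that, up to a constant, there is no other obstruction. The first contains the geometric core.

**Lemma 4.3 (An invariant set).** Let $M\in\mathbb R^{n\times n}$ have spectral radius less than one. Let $L\in\mathbb R^{n\times m}$ and $W\succ0$ satisfy $W=MWM^T+LL^T$. **If** $b\in\mathbb R^n$ and $\nu>0$ satisfy $\nu\ge8\pi(b^TW^{-1}b)^{1/2}$, **then** there is a nonempty compact convex set $K=-K$ such that
$$
K+[b]\subseteq M\bigl(K+3[b]\bigr)+L[-\nu,\nu]^m. \tag{6}
$$

*Proof.* Change coordinates so that $W=I$. Put $\varepsilon:=\pi/(2\nu)$, so that $\varepsilon|b|\le1/16$.

Call *witness* a finite family $\Psi=(\psi_i)$ of nonnegative, continuous, compactly supported functions on a Euclidean space such that
$$
\sum_i\|\psi_i\|_2^2=1,\qquad \sum_i\|\psi_i(\cdot+a)-\psi_i\|_2^2\le\varepsilon^2|a|^2\quad\text{for all }a. \tag{7}
$$
Let $w_i:=\|\psi_i\|_2^2$, and let $S_i$ be the convex hull of the support of $\psi_i$. The *body* of $\Psi$ is $\sum_iw_iS_i$, terms of zero weight being omitted here and below. A set is *thick* if it contains the body of a witness. Thick sets are nonempty.

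The function $\varphi$ equal to $\nu^{-1/2}\cos(\varepsilon t)$ on $[-\nu,\nu]$ and to zero elsewhere has $\|\varphi\|_2=1$ and $\|\varphi'\|_2=\varepsilon$. It is therefore a witness on $\mathbb R$.

The inequality in (7) can be written
$$
\sum_i\langle\psi_i(\cdot+a),\psi_i\rangle\ge1-\varepsilon^2|a|^2/2.
$$
The left side lies in $[0,1]$ and is multiplicative under tensor products. Since $rr'\ge r+r'-1$ for $r,r'\in[0,1]$, tensor products of witnesses are witnesses. In particular, $[-\nu,\nu]^n$ is thick.

The proof has three steps:

1. If $Z$ is thick, so is $(Z\ominus[b])+3[b]$.
2. If $Z$ is thick, so is $MZ+L[-\nu,\nu]^m$.
3. Iterating these two operations yields $K$.

Step (1) adapts [14, 15]. Step (2) is a finite-difference form of Stam's inequality [20].

**Proof of (1).** Let $Z$ contain the body of $\Psi$, and put $z:=4b$. Define
$$
\psi_i^+:=\tfrac1{\sqrt2}\max\{\psi_i(\cdot+z),\psi_i(\cdot-z)\},\qquad
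\psi_i^-:=\tfrac1{\sqrt2}\min\{\psi_i(\cdot+z),\psi_i(\cdot-z)\},
$$
with weights $w_i^\pm$ and hulls $S_i^\pm$. Clearly $w_i^++w_i^-=w_i$. Sorting two numbers is a nonexpansive map of the Euclidean plane, so the family $(\psi_i^\pm)$ is again a witness. By Cauchy–Schwarz and (7),
$$
\theta:=\sum_iw_i^-=\frac12-\frac14\sum_i\int\bigl|\psi_i(\cdot+z)^2-\psi_i(\cdot-z)^2\bigr|\ \ge\ \frac12-\varepsilon|z|\ \ge\ \frac14 .
$$
Convexity of $S_i$ gives $S_i^-+[z]\subseteq S_i$ and $S_i^+\subseteq S_i+[z]$. Put
$$
Y:=\sum_i\bigl(w_i^-S_i^-+w_i^+S_i\bigr).
$$
The first inclusion gives $Y+\theta[z]\subseteq\sum_iw_iS_i\subseteq Z$, so $Y\subseteq Z\ominus[b]$. The second shows that the new body lies in $Y+(1-\theta)[z]\subseteq Y+3[b]$.

**Proof of (2).** Let $Z$ contain the body of $\Psi$. The functions $\chi_i:=\psi_i\otimes\varphi^{\otimes m}$ form a witness on $\mathbb R^{n+m}$. The matrix $P:=[M\ \ L]$ has orthonormal rows. Define
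$$
\tilde\psi_i(x):=\Bigl(\int_{\ker P}\chi_i(P^Tx+v)^2\,dv\Bigr)^{1/2}.
$$
This function is continuous, has weight $w_i$, and is supported in $MS_i+L[-\nu,\nu]^m$. The triangle inequality in $L^2(\ker P)$ gives
$$
\|\tilde\psi_i(\cdot+a)-\tilde\psi_i\|_2\le\|\chi_i(\cdot+P^Ta)-\chi_i\|_2 .
$$
Since $|P^Ta|=|a|$, the family $(\tilde\psi_i)$ is a witness. Its body lies in $MZ+L[-\nu,\nu]^m$.

**Proof of (3).** The map
$$
\Phi(Z):=M\bigl((Z\ominus[b])+3[b]\bigr)+L[-\nu,\nu]^m
$$
is monotone. By steps (1) and (2), it preserves the class of thick compact convex symmetric sets. Take a norm in which $M$ is a strict contraction. A sufficiently large centered ball $Z_0$ of this norm is thick and satisfies $\Phi(Z_0)\subseteq Z_0$.

The sets $K_k:=\Phi^k(Z_0)\ominus[b]$ are therefore compact, convex, symmetric and decreasing. They are nonempty because $\Phi^{k+1}(Z_0)$ is. They satisfy
$$
K_{k+1}+[b]\subseteq M(K_k+3[b])+L[-\nu,\nu]^m .
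$$
By compactness, $K:=\bigcap_kK_k$ is nonempty and satisfies (6). $\Box$

The proof of Lemma 4.2 shows that the rate acts along $G$, while the disturbance acts along $FG$. The next lemma reduces this mismatch to a series of instances of (6). The expansion it uses is borrowed from the theory of Hermitian elements of Banach algebras [8].

**Lemma 4.4.** Let $(F,G)$ be antistable, and let the spectral radius and the trace of $F$ be at most $\mu$. There are $R<75\mu$ and a compact convex set $K=-K$ with nonempty interior such that
$$
q^TF\zeta+|q^TFG|\le R\,|q^TG|\qquad\text{whenever }\zeta\in K\text{ and }q^T\zeta=s_K(q). \tag{8}
$$

*Proof.* The statement is coordinate-free, so assume (4). In a unitary basis that makes $F$ upper triangular, let $g_i$ be the coordinates of $G$. By (4), the entries of $F$ above the diagonal are $g_i\bar g_j$. Their Frobenius norm is at most $|G|^2/\sqrt2\le\sqrt2\mu$. Hence $\|F\|\le(1+\sqrt2)\mu$. With $T:=1/(6\mu)$ and $\gamma:=0.415$, this gives
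$$
T\|F\|\le0.403,\qquad \|\sinh(TF)\|\le\sinh0.403<\gamma,\qquad T|G|^2\le1/3. \tag{9}
$$

**A relation between seminorms.** Put $q_t:=e^{-F^Tt}q$. Call a seminorm $s$ *regular* if $t\mapsto s(q_t)$ is $C^1$ for every $q$, and let $Ds(q)$ be its derivative at $t=0$. For any seminorm $r$ and any $d\ge0$, the seminorm $s(q):=\int_0^dr(q_t)\,dt$ is regular, and
$$
Ds(q)=r(q_d)-r(q). \tag{10}
$$
Write $r\preceq r'$ if $r\le r'+Ds$ for some regular $s$. This relation is transitive and is compatible with sums and positive multiples. By (10),
$$
|q^Te^{-Ft}G|\preceq|q^TG|\qquad\text{for every }t\ge0. \tag{11}
$$

**A sampled Gramian.** Let $t_j:=(j+\frac12)T$ and
$$
W:=\sum_{j\ge0}e^{-Ft_j}GG^Te^{-F^Tt_j}.
$$
By (4), the function $f(t):=q_t^TG$ on $[0,\infty)$ has $\|f\|_2=|q|$ and $\|f'\|_2\le\|F\||q|$. Let $\bar f$ equal $f(t_j)$ on $[jT,(j+1)T)$. Wirtinger's inequality on each half-interval gives $\|f-\bar f\|_2\le(T/\pi)\|f'\|_2$. Therefore
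$$
(Tq^TWq)^{1/2}=\|\bar f\|_2\ge0.87\,|q|.
$$
Thus $W\succ0$. By (9), the vectors $b_m:=\sinh(TF)^mG$ satisfy
$$
(b_m^TW^{-1}b_m)^{1/2}\le\frac{\sqrt T\,|G|\,\gamma^m}{0.87}\le\frac23\gamma^m .
$$

**One term.** For $m\ge1$, apply Lemma 4.3 with
$$
M=e^{-mTF},\qquad L=[\,e^{-Ft_0}G\ \cdots\ e^{-Ft_{m-1}}G\,],\qquad b=b_m,\qquad \nu=\tfrac{16\pi}3\gamma^m .
$$
Let $r$ be the support function of the resulting set, which is a seminorm. Then (6) reads
$$
|q^Tb_m|\le r(q_{mT})-r(q)+3|q^TMb_m|+\nu\sum_{j<m}|q^Te^{-Ft_j}G| .
$$
Now $Mb_m=2^{-m}(I-e^{-2TF})^mG$. This is a combination of vectors $e^{-Ft}G$, $t\ge0$, whose coefficients have absolute sum one. From (10) and (11),
$$
|q^Tb_m|\preceq\bigl(3+\tfrac{16\pi}3m\gamma^m\bigr)|q^TG|. \tag{12}
$$

**Summation.** Write $\operatorname{arsinh}z=\sum_{m\ge1}a_mz^m$. Since $\sum|a_m|z^m=\arcsin z$,
$$
\sum_m|a_m|=\frac\pi2,\qquad \sum_mm|a_m|\gamma^m=\frac\gamma{\sqrt{1-\gamma^2}}<0.46 .
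$$
By (9), the series may be applied to $\sinh(TF)$, which gives $FG=T^{-1}\sum_ma_mb_m$. For any partial sum, the factors in (12) add up to at most
$$
6\mu\Bigl(\frac{3\pi}2+\frac{16\pi}3\cdot0.46\Bigr)<74.6\,\mu .
$$
As $W\succ0$, finitely many vectors $e^{-Ft_j}G$ form a basis. Hence (11) gives $|q^Tb|\preceq\kappa|b|\,|q^TG|$ for every $b$. Apply this to a sufficiently small tail of the series. We obtain $R<75\mu$ and a regular seminorm $s$ such that
$$
|q^TFG|\le R|q^TG|+Ds(q). \tag{13}
$$

The term $m=1$ contributes to $s$ a positive multiple of $\int_0^{T/2}|q_t^TG|\,dt$, which is a norm by controllability. So $s=s_K$ for a compact convex symmetric $K$ with nonempty interior.

Finally, let $\zeta\in K$ satisfy $q^T\zeta=s(q)$. The function $t\mapsto s(q_t)-q_t^T\zeta$ is nonnegative on $\mathbb R$ and vanishes at $0$. Its derivative there is zero, so $Ds(q)=-q^TF\zeta$. Thus (13) becomes (8). $\Box$

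It remains to turn (8) into an output feedback. Below, $X$ is the full state of the plant and the controller. The following form of the almost disturbance-decoupled observer [23] is classical, and is proved for completeness.

**Lemma 4.5.** For every $\varepsilon>0$ there is a finite-dimensional linear observer, driven by $(u,y)$, whose output $\hat x$ satisfies, for all sufficiently small $\beta>0$,
$$
|x(t)-\hat x(t)|\le\kappa e^{-\beta t}|X(0)|+\varepsilon\|h\|_{\beta,t}.
$$
Its state is bounded by $\kappa\bigl(|x(t)|+e^{-\beta t}|X(0)|+\|h\|_{\beta,t}\bigr)$.

*Proof.* Assumption 3.2 implies detectability. Choose $L_o$ such that $A_o:=A-L_oC$ is Hurwitz, and let $\dot x_o=A_ox_o+Bu+L_oy$. The transfer function from $h$ to $x-x_o$ is $P(s):=(sI-A_o)^{-1}B$.

By Assumption 3.2, the vector $CP(s)$ does not vanish when $\operatorname{Re}s\ge0$. The entries of $C\operatorname{adj}(sI-A_o)B$ thus have a Hurwitz greatest common divisor $n_0$. By Bézout's identity, a polynomial row $\ell$ satisfies $\ell\,C\operatorname{adj}(sI-A_o)B=n_0$. Then $Q:=\operatorname{adj}(sI-A_o)B\,\ell/n_0$ satisfies $QCP=P$.

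Take $k\ge1$ such that $(1+\delta s)^{-k}Q(s)$ is proper for $\delta>0$. Feed $y-Cx_o$ to a stable realization of this filter, and add its output to $x_o$ to obtain $\hat x$.

The error $x-x_o$ and the filter state form a stable linear system driven only by $h$. The transfer function from $h$ to $x-\hat x$ is $(1-(1+\delta s)^{-k})P(s)$. Its impulse response tends to zero in $L^1$ as $\delta\to0$, because $(1+\delta s)^{-k}$ is an approximate identity. Fix $\delta$ so that this $L^1$ norm is less than $\varepsilon$. The response decays exponentially, so the bound persists with the weight $e^{\beta t}$ for small $\beta$. $\Box$

**Lemma 4.6 (The feedback).** For every $\mu>\sigma$ there is a finite-dimensional, time-invariant, globally Lipschitz dynamic output feedback with the following property. For all sufficiently small $\beta>0$ and all locally bounded $h$,
$$
|u|\le4\mathcal E,\qquad|\dot u|\le200\mu\,\mathcal E,\qquad|X|\le\kappa\,\mathcal E, \tag{14}
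$$
where $\mathcal E(t):=\kappa e^{-\beta t}|X(0)|+\|h\|_{\beta,t}$.

*Proof.* Put $\lambda:=25\mu$. If $A$ is Hurwitz, take $\dot u=-\lambda u$. Otherwise, let $x_u=\Pi x$ be the component associated with the poles $p_j$. It satisfies $\dot x_u=A_ux_u+G(u+h)$ with $(A_u,G)$ controllable. The controller is
$$
\dot u=-\lambda u+k(\hat\xi),\qquad \hat\xi:=(A_u+\lambda I)\Pi\hat x+Gu, \tag{15}
$$
where $\hat x$ comes from Lemma 4.5 and $k$ is defined below. Put
$$
\xi:=(A_u+\lambda I)x_u+Gu,\qquad E:=(A_u+\lambda I)G,\qquad w:=k(\hat\xi)-k(\xi).
$$
A direct computation gives
$$
\dot\xi=A_u\xi+Gk(\xi)+Gw+Eh .
$$

Choose $\alpha\in(0,\lambda)$ so small that Lemma 4.4 applies to $F:=A_u+\alpha I$, and put $R_1:=R+\lambda<100\mu$. Since $E=FG+(\lambda-\alpha)G$, every pair $(\zeta,q)$ as in (8) satisfies
$$
q^TA_u\zeta+|q^TE|\le R_1|q^TG|-\alpha s_K(q). \tag{16}
$$
Let $s_0:=\min_{|q|=1}s_K(q)>0$. Choose $\varepsilon>0$ such that
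$$
\varepsilon(\|A_u\|+R_1+|G|)\le\alpha s_0/2,\qquad R_1+\varepsilon<100\mu .
$$

Let $V$ be the norm whose unit ball is $\{\xi:\operatorname{dist}(\xi,K)\le\varepsilon\}$. When $V(\xi)=1$, write $\xi=\zeta+\varepsilon q(\xi)$, where $\zeta$ is the projection of $\xi$ onto $K$. Then $q(\xi)$ is Lipschitz in $\xi$ and satisfies $q^T\zeta=s_K(q)$. It is also the unique outer unit normal to the ball at $\xi$, so $\nabla V=q/(q^T\xi)$. Extend $q$ to be constant along rays, and set
$$
k(\xi):=-R_1V(\xi)\,S\bigl(q(\xi)^TG/\varepsilon\bigr),\qquad k(0):=0,
$$
where $S$ is the saturation onto $[-1,1]$. This function is homogeneous of degree one and globally Lipschitz.

Since $aS(a/\varepsilon)\ge|a|-\varepsilon$, inequality (16) gives $q^T\dot\xi\le-\alpha s_0/2$ when $V=1$, $|h|\le1$ and $|w|\le\varepsilon$. By homogeneity, for small $\beta$ we have $\dot V\le-\beta V$ whenever $V>\max\{|h|,|w|/\varepsilon\}$. Hence
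$$
V(\xi(t))\le\max\bigl\{e^{-\beta t}V(\xi(0)),\ \|h\|_{\beta,t},\ \|w\|_{\beta,t}/\varepsilon\bigr\}.
$$

As $k$ is Lipschitz, the observer can be chosen so that $|w|\le\varepsilon\mathcal E$. The function $e^{\beta t}\mathcal E(t)$ is nondecreasing, so $V\le\mathcal E$ and $|k(\hat\xi)|\le(R_1+\varepsilon)\mathcal E$. Equation (15) now gives
$$
|u(t)|\le e^{-\lambda t}|u(0)|+\frac{R_1+\varepsilon}{\lambda-\beta}\,\mathcal E(t).
$$
The fraction is at most $4$ for small $\beta$. After enlarging $\kappa$, we obtain $|u|\le4\mathcal E$ and $|\dot u|\le(4\lambda+100\mu)\mathcal E=200\mu\mathcal E$.

Finally, $x_u=(A_u+\lambda I)^{-1}(\xi-Gu)$, and the remaining modes of $x$ are stable and driven by $u+h$. Together with Lemma 4.5, this bounds $X$. $\Box$

The main result can now be assembled.

**Proposition 4.1 (Main result).** Let Assumptions 3.1–3.2 hold, and let $\sigma$ be given by (3).

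1. **If** $c_1\sigma<1/200$, take any $\mu>\sigma$ with $200\mu c_1<1$. **Then** the feedback of Lemma 4.6, which depends only on $(A,B,C,\mu)$, succeeds for all $c_0$ and $\tau$. For each $\tau$ there are $\kappa,\beta>0$, independent of $c_0$, such that (2) implies
$$
|X(t)|\le\kappa\bigl(e^{-\beta t}|X(0)|+c_0\bigr).
$$
Moreover,
$$
\limsup_{t\to\infty}|u|\le\frac{4c_0}{1-200\mu c_1},\qquad \limsup_{t\to\infty}|\dot u|\le\frac{200\mu c_0}{1-200\mu c_1}.
$$
2. **If** $c_0>0$, $c_1\sigma\ge\mathrm e$ and $\tau\sigma\ge4$, **then** no causal controller succeeds.

In particular, when $c_0>0$ and $\tau\sigma\ge4$, the supremum $c_1^*$ of the gains for which some causal controller succeeds satisfies
$$
\frac1{200\,\sigma}\le c_1^*\le\frac{\mathrm e}\sigma .
$$

*Proof.* Since $e^{\beta t}\mathcal E(t)$ is nondecreasing, (2) and (14) give
$$
\|h\|_{\beta,t}\le c_0+200\mu c_1e^{\beta\tau}\mathcal E(t).
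$$
For small $\beta$, the coefficient of $\mathcal E$ is less than one. Therefore
$$
\mathcal E(t)\le\frac{\kappa e^{-\beta t}|X(0)|+c_0}{1-200\mu c_1e^{\beta\tau}}. \tag{17}
$$
With (14), this bounds $X$. Letting $t\to\infty$ and then $\beta\to0$ gives the two ultimate bounds.

Part 2 follows from Lemma 4.1 if $\sigma=\rho$, and from Lemma 4.2 if $\sigma=H$. $\Box$

**Corollary 4.1 (Required actuator rate).** Let Assumptions 3.1–3.2 hold, with $\sigma>0$ and $c_0>0$. Let $R^*$ be the infimum of the numbers $R$ for which some causal controller, from $x(0)=0$, keeps $(x,u)$ bounded and $|\dot u|\le R$ for all $|h|\le c_0$. Then
$$
\sigma c_0/\mathrm e\ \le\ R^*\ \le\ 200\,\sigma c_0 .
$$
Every rate above $200\sigma c_0$ is achieved by output feedback with $|u|\le4c_0$.

*Proof.* The upper bound and the last statement follow from (14) with $X(0)=0$.

Suppose that a controller works with $R<\sigma c_0/\mathrm e$. Apply Lemma 4.1 or 4.2 with $c_1=\mathrm e/\sigma$, $\tau=4/\sigma$, and $c_0-c_1R>0$ in place of $c_0$. On each interval, the disturbance built there uses only earlier values of $\dot u$. By induction, it satisfies $|h|\le c_0$ throughout. Yet it makes $(x,u)$ unbounded, which is a contradiction. $\Box$

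**Remark 4.1.** In part 1 of Proposition 4.1, an amplitude limit above $4c_0/(1-200\mu c_1)$ is never reached from sufficiently small initial states, by (17). This is a local counterpart of the control authority margin of [1]. When $\sigma=0$, as for an integrator, part 1 applies to every $c_1$. With a known gain and no saturation, loss of control is then always avoidable.

## 5. Illustrative Example

The following plants show that linear time-invariant feedback cannot replace (15). A *linear controller* means here a finite-dimensional linear time-invariant feedback from the full state that is exponentially stabilizing when $h=0$. The use of random exponents is in the spirit of [13].

**Proposition 5.1.** For every sufficiently large $N$, there is a controllable plant of order $2N$ with $C=I$ and $\sigma=2$ for which every linear controller has the following two properties:

1. The worst-case peak of $|\dot u|$ from rest, under $|h|\le1$, exceeds $\frac1{25}\ln N$.
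2. If $c_0>0$ and $c_1\ge25/\ln N$, the controller fails for all sufficiently large $\tau$.

*Proof.* The function
$$
\Phi(t):=\cos\Bigl(\tfrac12\sqrt{t^2+t\ln N}\Bigr)\Bigl(\frac{\sin(t/4)}{t/4}\Bigr)^2
$$
is real on $\mathbb R$ and entire of exponential type at most one. It satisfies
$$
|\Phi|\le1\ \text{ on }[0,\infty),\qquad \Phi'(0)=-\tfrac18\ln N,\qquad \int_{\mathbb R}|\Phi|\le4\pi N^{1/4}.
$$
By the Paley–Wiener theorem, $\Phi(t)=\int_0^1\operatorname{Re}\bigl(w(\omega)e^{i\omega t}\bigr)d\omega$ with $|w|\le4N^{1/4}$.

Draw $\omega_1,\dots,\omega_N$ independently and uniformly in $(0,1)$, and put
$$
\Phi_N(t):=\frac1N\sum_j\operatorname{Re}\bigl(w(\omega_j)e^{i\omega_jt}\bigr).
$$
By Hoeffding's inequality, for fixed $t$ the event $|\Phi_N(t)-\Phi(t)|>1$ has probability at most $2e^{-\sqrt N/32}$. The same bound holds for $|\Phi_N'(0)-\Phi'(0)|>1$. For large $N$, we can therefore fix distinct $\omega_j$ that avoid the latter event, and avoid the former for all $t\in N^{-1}\mathbb Z\cap[0,N^2]$.

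Both $|\Phi_N|$ and $|\Phi_N'|$ are at most $4N^{1/4}$ everywhere. For large $N$, the function $f(t):=e^{-t/N}\Phi_N(t)$ thus satisfies
$$
\sup_{t\ge0}|f(t)|\le3,\qquad|f'(0)|\ge\tfrac18\ln N-2 .
$$

Take a controllable plant with the poles $1/N\pm i\omega_j$, so that $\sigma=2$. For a linear controller, let $-\mathcal T$ be the strictly proper closed-loop transfer function from $h$ to $u$. Stability forces $\mathcal T(p)=1$ at each plant pole $p$. From rest, $\dot u=-\mathfrak m*h$, where $\mathfrak m$ is the finite measure with Laplace transform $s\mathcal T(s)$.

As $f$ is a combination of the functions $e^{-pt}$, we have $\int f\,d\mathfrak m=-f'(0)$. The worst-case peak equals the total variation of $\mathfrak m$. It is therefore at least $|f'(0)|/3$, which exceeds $\frac1{25}\ln N$ for large $N$. This proves part 1.

For part 2, choose $h_0$ on an interval $[0,d]$, with $|h_0|\le1$, whose response from rest has rate peak $\Gamma>1/c_1$ on that interval. On $[kd,(k+1)d]$, apply
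$$
h=\pm r_k\,h_0(\cdot-kd),\qquad r_k:=c_0(c_1\Gamma)^k .
$$
By linearity, one of the two signs gives a rate peak of at least $\Gamma r_k$ on this interval. With that choice, (2) holds for every $\tau\ge2d$. Now $r_k\to\infty$, and the primitive of $h_0$ is not identically zero. Integrating (1) shows that $x$ and $u$ cannot both be bounded. $\Box$

On the same plants, the feedback (15) tolerates any given $c_1<1/400$, for all $N$ and all $\tau$. The gap between nonlinear and linear time-invariant feedback is thus unbounded, although these estimates exhibit it only at very large orders.

## 6. Conclusion and Future Works

For known stabilizable single-input minimum-phase plants, one number built from the unstable poles determines, up to universal constants, the actuator rate required against bounded disturbances. When the memory is at least $4/\sigma$, it also determines the largest tolerable control-derivative dependent disturbance.

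The constants $200$ and $\mathrm e$ have not been optimized, and the exact threshold is not identified. The feedback comes from an infinite set iteration, and no bound on its complexity is claimed. Shorter memories, unstable zeros and several inputs remain to be studied.

## References

1. M. Alamir, J. Dobrowolski, A. T. Mohammed. Output feedback control of a class of uncertain systems under control-derivative dependent disturbances. arXiv:1610.05847, 2016.
2. E. Akbas, S. Sra. Tighter bounds on Komlós discrepancy: existence and algorithmic results. arXiv:2609.27172, 2026.
3. Z. Artstein. Linear systems with delayed controls: a reduction. *IEEE Trans. Automat. Control* 27, 1982.
4. W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms* 12, 1998.
5. A. S. Bandeira. A simplification of the solution to the Komlós conjecture. *Randomstrasse 101*, 2026.
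6. D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Automat. Control* 17, 1972.
7. F. Blanchini. Nonquadratic Lyapunov functions for robust control. *Automatica* 31, 1995.
8. F. F. Bonsall, M. J. Crabb. The spectral radius of a Hermitian element of a Banach algebra. *Bull. London Math. Soc.* 2, 1970.
9. S. Boyd, J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.* 9, 1987.
10. J. H. Braslavsky, R. H. Middleton, J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control* 52, 2007.
11. M. A. Dahleh, J. B. Pearson. $L^1$-optimal compensators for continuous-time systems. *IEEE Trans. Automat. Control* 32, 1987.
12. K. Glover. Robust stabilization of linear multivariable systems: relations to approximation. *Int. J. Control* 43, 1986.
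13. E. Gluskin, M. Meyer, A. Pajor. Zeros of analytic functions and norms of inverse matrices. *Israel J. Math.* 87, 1994.
14. S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
15. S. R. Karingula, S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.
16. J. Laporte, A. Chaillet, Y. Chitour. Global stabilization of linear systems with bounds on the feedback and its successive derivatives. arXiv:1604.03003, 2016.
17. D. J. Newman. Derivative bounds for Müntz polynomials. *J. Approx. Theory* 18, 1976.
18. J. S. Shamma. Optimization of the $\ell^\infty$-induced norm under full state feedback. *IEEE Trans. Automat. Control* 41, 1996.
19. G. Smirnov, R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
20. A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.
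21. G. Stein. Respect the unstable. *IEEE Control Systems Magazine* 23, 2003.
22. A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Automat. Control* 40, 1995.
23. J. C. Willems. Almost invariant subspaces: an approach to high gain feedback design, Part II. *IEEE Trans. Automat. Control* 27, 1982.
24. L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Control* 45, 2000.
25. On the limits of robust control under adversarial disturbances. arXiv:2507.03630, 2025.
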